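\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwAssumes}{Assumes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\place}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\btsp}{\beta_{\mathrm{TSP}}}
\newcommand{\Drob}{D^{\mathrm{rob}}}
\DeclareMathOperator{\TSP}{TSP}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}

\title{\bf Dynamic Multi-Vehicle Routing with Priority Classes\\
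  and Arbitrary Demand Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study dynamic vehicle routing in the plane with $m$ classes of
  demands, making no statistical assumption on where the demands
  appear. Class $\alpha$ has Poisson arrivals of rate
  $\lambda_\alpha$ and a weight $c_\alpha$, service times have bounded
  second moments, and the cost is the weighted sum of the mean delays.
  We work in heavy load, with the fleet and the arrival rates fixed.
  For uniform locations, Pavone, Smith, Bullo and Frazzoli gave an
  upper bound proportional to
  $m(\sum_\alpha\sqrt{c_\alpha\lambda_\alpha})^2$. We give a randomized
  policy that removes the factor $m$, even when an adversary who
  watches the vehicles chooses the locations. Its guarantee is within
  a factor $5.1$ of the best guarantee against such an adversary, for
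  every number of classes. Fixed class-dependent densities already
  force a delay of the same order. If performance is measured by the
  backlog of each class, the constant in our guarantee is the best one
  valid for all $m$ and all rates. With rectilinear travel we
  determine the region of backlogs that can be guaranteed, up to its
  boundary. The main tool is an inequality for the length of a tour
  through a random subset of given points with prescribed inclusion
  probabilities.
\end{abstract}

\section{Introduction}

Suppose that $n$ vehicles of speed $v$ work in a planar region $\env$.
Demands of class $\alpha\in\{1,\ldots,m\}$ arrive at rate
$\lambda_\alpha$, and each must be visited by a vehicle, which then
spends a random time on site. Let $D_\alpha$ be the mean delay of class
$\alpha$. An operator expresses priorities through weights
$c_\alpha>0$ and wants to make
\[
  D=c_1D_1+\cdots+c_mD_m
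\]
small. Urgent and routine demands need not occur in the same places,
and in surveillance their locations may react to the vehicles. We ask
which value of $D$ the operator can guarantee wherever the demands
appear.

Without travel, the delays attainable by a priority queue are
classical~\cite{CM}. With travel and a single class, the problem is the
dynamic traveling repairperson problem of Bertsimas and van
Ryzin~\cite{BvR91}. Nonuniform densities are treated
in~\cite{BvR93,PFB}, and \cite{CCY} is a recent extension. If $\varrho$
is the fraction of time spent on site, the optimal single-class delay
is of order $\lambda\Theta$ as $\varrho\to1^-$, where
\begin{equation}\label{eq:Theta}
  \Theta:=\frac{|\env|}{n^2v^2(1-\varrho)^2}.
\end{equation}

Priorities were introduced into this model in~\cite{SPBF08}. Pavone,
Smith, Bullo and Frazzoli~\cite{PSBF} treated $m$ classes, all uniformly
distributed in $\env$. Their Separate Queues (SQ) policy tours one class
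at a time, and they give for it the heavy-load bound
\begin{equation}\label{eq:SQ}
  D\le \btsp^2\, m\,\Gamma\,\Theta,\qquad
  \Gamma:=\Big(\sum_{\alpha=1}^m\sqrt{c_\alpha\lambda_\alpha}\Big)^2,
\end{equation}
with $\btsp\approx0.712$. This is within $2m^2$ of their lower bound.
They leave open the case of nonuniform, class-dependent densities. The
journal version~\cite{SPBF10} has the same factor $2m^2$. It also
considers merging classes, and a heuristic that picks up demands lying
near the current tour. We know of no published improvement
of~\eqref{eq:SQ} by a factor growing with $m$ that holds for all rates
and weights. Tours that visit fixed sites at different frequencies are
studied in patrolling~\cite{AFS}, where the aim is to approximate the
optimum of a given instance. Our treatment of locations is in the
spirit of adversarial queueing theory~\cite{BKRSW}, although our
arrival times remain Poisson.

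Our contributions are the following. They concern the heavy-load limit
with $\env$, $n$, $v$ and the rates fixed, and with service times of
bounded second moment. First, we show that the best guarantee against
arbitrary locations, even adaptively chosen ones, lies asymptotically
between
\[
  \frac14\,\Gamma\,\Theta \qquad\text{and}\qquad
  \frac4\pi\,\Gamma\,\Theta .
\]
Thus the factor $m$ can be deleted from~\eqref{eq:SQ} together with the
assumption of uniformity, and after that only an absolute constant
remains to be gained. A lower bound with constant arbitrarily close to
$4/(9\pi)$ holds for independent locations drawn from suitable fixed
densities that are known to the policy. Second, our policy controls the
whole delay distribution of each class, and so it can also meet
deadlines with high probability. Third, we show that backlogs of
$b_\alpha\Theta$ demands can be guaranteed whenever
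$\sum_\alpha\lambda_\alpha^2/b_\alpha<\pi/4$, and that no larger
constant works for all $m$ and all rates. With rectilinear travel the
threshold is exactly $1/2$, for every $m$ and all rates. These
optimality statements refer to the worst case over locations. We do not
claim that the policy is within a constant factor of optimal for each
particular family of densities.

The difficulty lies in combining the classes. To keep its delay at
$D_\alpha$, class $\alpha$ alone may need a travel distance per unit
time of order $V_\alpha=\sqrt{|\env|\lambda_\alpha/D_\alpha}$. Separate
tours pay $\sum_\alpha V_\alpha$. We show that the classes can always
share their travel so as to pay only
$O((\sum_\alpha V_\alpha^2)^{1/2})$. This does not follow from the
$\sqrt N$ growth of optimal tours through $N$ points: we give a tree
metric with the same growth in which the factor $m$ is unavoidable.

Section~\ref{sec:background} collects geometric facts and states the
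problem. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:policy} presents the policy.
Section~\ref{sec:tight} treats backlogs, rectilinear travel and the
tree metric. The queueing estimates are in the Appendix.

\section{Background and Problem Statement}
\label{sec:background}

We first recall three facts from plane geometry and then describe the
model. Throughout, $\env\subset\R^2$ is compact, its area $|\env|$ is
positive, and its boundary has zero area. The Euclidean norm of a
vector $y\in\R^N$ is $\|y\|$.

\subsection{Tours, Power Diagrams and Random Lines}

Write $\TSP(Q)$ for the length of a shortest closed tour through $Q$.
There is a constant $C_0$, depending only on $\env$, such that every
set $Q$ of $N$ points of $\env$ satisfies~\cite{Few}
\begin{equation}\label{eq:few}
  \TSP(Q)\le C_0\sqrt N .
\end{equation}

Let $K$ be a square and let $x_1,\ldots,x_N$ be distinct points. The
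\emph{power diagram} with weights $w_1,\ldots,w_N\in\R$ divides $K$
into the convex polygons
\[
  K_i=\{z\in K:\ |z-x_i|^2-w_i\le|z-x_j|^2-w_j\text{ for all }j\}.
\]
On an edge shared with $K_j$, the outer normal of $K_i$ is
$(x_j-x_i)/|x_j-x_i|$. Aurenhammer, Hoffmann and Aronov~\cite{AHA}
proved that the weights can be chosen to give the cells any prescribed
positive areas that sum to $|K|$. The point $x_i$ need not lie in
$K_i$.

Finally, there is a measure on the lines of the plane under which the
lines meeting a convex polygon have measure equal to its perimeter, and
the lines meeting a segment have measure equal to twice its length.
This is Crofton's formula~\cite{Santalo}.

\subsection{Problem Statement}

The $n$ vehicles start in $\env$ and move in the plane at speed at most
$v$. The system is initially empty. Demands of class $\alpha$, called
$\alpha$-demands, arrive as a Poisson process of rate
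$\lambda_\alpha>0$. Their on-site service times are identically
distributed, with mean $\bar s_\alpha$ and finite second moment. All
arrival processes and service times are independent, and a service is
never interrupted. We assume that
\[
  \varrho:=\frac1n\sum_{\alpha=1}^m\lambda_\alpha\bar s_\alpha<1,
  \qquad\text{and put}\qquad V:=nv(1-\varrho).
\]
Thus $V$ is the distance that the fleet can afford to travel per unit
time, and $\Theta=|\env|/V^2$.

Locations are produced by a \emph{placement rule} $\place$. When a
demand arrives, the rule puts it at a point of $\env$, where it stays.
The choice may be random. It may depend on the policy, on the class and
service time of the demand, and on the entire history of the system. It
may not depend on future arrivals or on future random choices of the
policy. Independent locations with a density for each class are a
special case, and the model of~\cite{PSBF} is the case in which all
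densities are uniform.

Policies are causal and may be randomized. Let $D_\alpha(i)$ be the time
from the arrival of the $i$th $\alpha$-demand to the end of its
service. For a policy $P$ and a rule $\place$, the mean delay of class
$\alpha$ is the long-run average
\begin{equation}\label{eq:delay}
  D_\alpha:=\limsup_{T\to\infty}\frac1{\lambda_\alpha T}\,
  \E\sum_{i\text{ arriving in }[0,T]}D_\alpha(i).
\end{equation}
We call $P$ \emph{stable} under $\place$ if every $D_\alpha$ is finite.
If $N_\alpha(t)$ is the number of outstanding $\alpha$-demands, then
$\int_0^TN_\alpha(t)\,dt$ is at most the sum in~\eqref{eq:delay}. Hence
\begin{equation}\label{eq:little}
  \limsup_{T\to\infty}\frac1T\int_0^T\E N_\alpha(t)\,dt
  \le\lambda_\alpha D_\alpha .
\end{equation}

\begin{quote}
  \textbf{Problem Statement:} Given weights $c_\alpha>0$ with sum one,
  let $D(P,\place)=\sum_\alpha c_\alpha D_\alpha$. Determine the best
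  guarantee
  \[
    \Drob:=\inf_P\,\sup_{\place}\,D(P,\place),
  \]
  and find a policy that comes close to it.
\end{quote}

By \emph{heavy load} we mean that $\env$, $n$, $v$, $m$, the rates and
the weights are fixed, while the service time distributions vary so
that $\varrho\to1^-$ and their second moments stay bounded. Constants
denoted by $C$ may depend on the fixed data, on this moment bound and
on tolerances such as $\eps$. They do not depend on $\varrho$.

\section{Lower Bounds}
\label{sec:lower}

In this section we construct two placement rules. Both give each class
a region of its own, so that the classes cannot share any travel. The
first rule is adaptive and the second is not.

\begin{theorem}[Lower bounds on the delay]\label{thm:lower}
  Fix $\env$, $n$, the rates, the weights and $\eps\in(0,1)$. There are
  a constant $C$ and placement rules $\place_1$ and $\place_2$, not
  depending on $\varrho$, such that for every $\varrho<1$ and every
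  policy $P$,
  \[
    D(P,\place_1)\ge\frac{1-\eps}{4}\,\Gamma\Theta-C,
    \qquad
    D(P,\place_2)\ge\frac{4(1-\eps)}{9\pi}\,\Gamma\Theta-C .
  \]
  Under $\place_2$ the locations are independent, and those of class
  $\alpha$ are uniform on a fixed set $\env_\alpha\subset\env$.
\end{theorem}

We need some terminology, which is used again in
Section~\ref{sec:tight}. A \emph{leg} is a pair of demands served
consecutively by one vehicle, and its length is the distance between
them. It is an \emph{$\alpha$-leg} if the second demand has class
$\alpha$, and it is \emph{completed} when that demand has been served.
A demand is \emph{active} from its arrival until the vehicle that
serves it begins its next service. At most $N_\alpha(t)+n$ demands of
class $\alpha$ are active at time $t$. Moreover,
\begin{equation}\label{eq:active}
  \text{the end of a leg that arrives first is active when the other
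    end arrives.}
\end{equation}

\begin{lemma}[Travel budget]\label{lem:budget}
  For a stable policy there is a sequence of times $T\to\infty$ along
  which the expected number of completed $\alpha$-legs is
  $\lambda_\alpha T-O(1)$ for each $\alpha$, and the expected total
  length of the completed legs is at most $VT+o(T)$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:little}, $\sum_\alpha\E N_\alpha(T)$ is bounded along
  some sequence. This gives the first claim. The squared service times
  of the demands that arrive by time $T$ have expected sum $O(T)$. By
  the Cauchy--Schwarz inequality, the service times of the demands
  outstanding at time $T$ therefore have expected sum $O(\sqrt T)$. So
  the fleet has spent an expected time of at least
  $n\varrho T-O(\sqrt T)$ on site, out of a total of $nT$.
\end{proof}

\begin{lemma}[From travel to delay]\label{lem:holder}
  Let $\kappa_1,\ldots,\kappa_m$ and $C$ be positive, and suppose that
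  \begin{equation}\label{eq:travel}
    V\ge\sum_\alpha\lambda_\alpha
    \sqrt{\frac{\kappa_\alpha|\env|}{\lambda_\alpha D_\alpha+C}} .
  \end{equation}
  Then $\sum_\alpha c_\alpha D_\alpha\ge
  \Theta\big(\sum_\alpha(\kappa_\alpha c_\alpha\lambda_\alpha)^{1/3}\big)^3
  -C\sum_\alpha c_\alpha/\lambda_\alpha$.
\end{lemma}

\begin{proof}
  Put $D'_\alpha=D_\alpha+C/\lambda_\alpha$. Then~\eqref{eq:travel}
  reads $\sum_\alpha\sqrt{\kappa_\alpha\lambda_\alpha/D'_\alpha}
  \le\Theta^{-1/2}$. Now apply H\"older's inequality in the form
  \[
    \Big(\sum_\alpha(\kappa_\alpha c_\alpha\lambda_\alpha)^{1/3}\Big)^3
    \le\Big(\sum_\alpha c_\alpha D'_\alpha\Big)
    \Big(\sum_\alpha\sqrt{\kappa_\alpha\lambda_\alpha/D'_\alpha}\Big)^2.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  We may assume that $P$ is stable. Let
  $a_\alpha=(1-\eps)\sqrt{c_\alpha\lambda_\alpha/\Gamma}$. Then
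  \[
    \sum_\alpha a_\alpha=1-\eps,\qquad
    \Big(\sum_\alpha(a_\alpha c_\alpha\lambda_\alpha)^{1/3}\Big)^3
    =(1-\eps)\Gamma .
  \]
  By Lemma~\ref{lem:holder}, it suffices to prove~\eqref{eq:travel}
  with $\kappa_\alpha=a_\alpha/4$ for $\place_1$ and with
  $\kappa_\alpha=4a_\alpha/(9\pi)$ for $\place_2$. Remove $m-1$ thin
  vertical strips from $\env$ so as to leave sets
  $\env_1,\ldots,\env_m$ with $|\env_\alpha|>a_\alpha|\env|$, at mutual
  distances at least some $g>0$. Below, $T$ runs through the sequence
  of Lemma~\ref{lem:budget}, and only legs completed by time $T$ are
  counted.

  \emph{The adaptive rule.} Identify the plane with $\mathbb C$ and let
  $\mathcal Z_k=(1+\mathrm i)^{-k}\mathbb Z[\mathrm i]$ for $k\ge0$.
  These square lattices are nested, and $\mathcal Z_k$ has spacing
  $2^{-k/2}$. Since $\partial\env_\alpha$ has zero area, there is a
  constant $C_1\ge|\env|(1+g^{-2})$ such that
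  $\mathcal Z_k\cap\env_\alpha$ has at least $2^ka_\alpha|\env|-C_1$
  points for all $k$ and $\alpha$. The rule $\place_1$ puts a new
  $\alpha$-demand at a point of $\mathcal Z_k\cap\env_\alpha$ that holds
  no active demand, with $k$ as small as possible.

  Suppose that demand $i$ finds $\nu_i$ active $\alpha$-demands, and put
  $u_i=2(\nu_i+C_1)/(a_\alpha|\env|)$. If $k\ge1$, all points of
  $\mathcal Z_{k-1}\cap\env_\alpha$ were occupied, so $2^k\le u_i$. The
  choice of $C_1$ gives the same inequality for $k=0$, and it gives
  $g^{-2}\le u_i$. By~\eqref{eq:active}, a leg between $\alpha$-demands
  $i$ and $j$ joins distinct points of the finer of their two lattices.
  Its length $l$ therefore satisfies $l^{-2}\le\max(u_i,u_j)$. A leg
  from another class to $j$ has $l^{-2}\le g^{-2}\le u_j$. Each demand
  lies on at most two legs. Since arrivals are Poisson,
  \eqref{eq:little} now gives
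  \[
    \E\sum_{\alpha\text{-legs}}l^{-2}\le
    \frac{4\lambda_\alpha}{a_\alpha|\env|}
    \int_0^T\big(\E N_\alpha(t)+n+C_1\big)\,dt
    \le\frac{4\lambda_\alpha(\lambda_\alpha D_\alpha+n+C_1)}
    {a_\alpha|\env|}\,T+o(T).
  \]
  By H\"older's inequality, the cube of the expected number of
  $\alpha$-legs is at most $(\E\sum l)^2\,\E\sum l^{-2}$. Hence
  \[
    \E\sum_{\alpha\text{-legs}}l\ \ge\ \lambda_\alpha T
    \sqrt{\frac{a_\alpha|\env|}{4(\lambda_\alpha D_\alpha+n+C_1)}}-o(T).
  \]
  Summing over $\alpha$ and applying Lemma~\ref{lem:budget}
  proves~\eqref{eq:travel}.

  \emph{The independent rule.} Here we adapt the nearest-neighbor
  argument of~\cite{BvR91,BvR93}. Let $\alpha$-demands be uniform on
  $\env_\alpha$, and define $r_\alpha<g$ by
  \[
    r_\alpha^2=\frac{a_\alpha|\env|}
    {\pi(\lambda_\alpha D_\alpha+n+C_1)} .
  \]
  An $\alpha$-leg of length at most $r<g$ joins two $\alpha$-demands.
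  By~\eqref{eq:active}, the later one arrived within distance $r$ of
  the earlier one while that one was active. The expected number of
  such pairs formed by time $T$ is at most
  \[
    \lambda_\alpha\frac{\pi r^2}{|\env_\alpha|}
    \int_0^T\big(\E N_\alpha(t)+n\big)\,dt
    \le\frac{r^2}{r_\alpha^2}\,\big(\lambda_\alpha T+o(T)\big).
  \]
  Distinct legs give distinct pairs. Integrating the number of
  $\alpha$-legs longer than $r$ over $r\in(0,r_\alpha)$, we find that
  their expected total length is at least
  $\frac23\lambda_\alpha r_\alpha T-o(T)$. Summing over $\alpha$ again
  proves~\eqref{eq:travel}.
\end{proof}

\section{Correlated Sampling Policy}
\label{sec:policy}

We now present the Correlated Sampling (CS) policy and show that its
guarantee is within an absolute constant of the lower bounds. At regular
times the policy selects a random set of demands to form one tour. The
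probability that a demand is selected depends only on its class and its
age, so the placement rule has no influence on how long the demand
waits to be selected. The locations determine the \emph{correlations}
between the selections, and these are chosen to make the tour short.

\subsection{Sampling a Short Tour}

Put $\sigma:=4/\pi$. Given points $x_1,\ldots,x_N$, a \emph{path} is a
nonempty list $p$ of distinct indices, and $\len(p)$ is the length of
the polygonal line through the corresponding points. The next lemma
visits each point at a prescribed frequency, at a cost governed by the
Euclidean norm of the frequencies. Its proof follows the cells that a
line crosses. This device was used for Voronoi diagrams
in~\cite{DFS,BTZ}. Here it is applied to a power diagram whose areas
encode the frequencies.

\begin{lemma}[Paths with prescribed frequencies]\label{lem:paths}
  Let $x_1,\ldots,x_N$ lie in a square $K$ of side $\ell$, and let
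  $y\in[0,\infty)^N$. There is a measure $\mu$ on paths such that
  \begin{equation}\label{eq:paths}
    \sum_{p\ni i}\mu(p)=y_i\ \text{ for all }i,\qquad
    \sum_p\mu(p)\len(p)\le\sqrt\sigma\,\ell\,\|y\|,\qquad
    \sum_p\mu(p)\le2\|y\| .
  \end{equation}
\end{lemma}

\begin{proof}
  Discard the points with $y_i=0$. There are finitely many paths, so by
  perturbing the points and passing to a limit we may assume that they
  are distinct. Take a power diagram in $K$ with
  $|K_i|=\ell^2y_i^2/\|y\|^2$. Let $e_{ij}$ be the length of the edge
  shared by $K_i$ and $K_j$, or zero if there is none.

  The divergence theorem gives
  $2|K_i|=\int_{\partial K_i}(z-x_i)\cdot\mathbf n$, where $\mathbf n$
  is the outer normal. Sum this over $i$. The two sides of an interior
  edge together contribute $e_{ij}|x_i-x_j|$. An edge on $\partial K$
  contributes a nonnegative amount, because $x_i\in K$ and $K$ is
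  convex. Therefore
  \begin{equation}\label{eq:div}
    \sum_{i<j}e_{ij}\,|x_i-x_j|\le2\ell^2 .
  \end{equation}

  Almost every line that meets $K$ crosses a sequence of cells, passing
  from each to the next through a shared edge. The cells are distinct
  by convexity, so their indices form a path. Let $\mu_0$ be the image
  of the measure on lines under this map. By Crofton's formula its
  total mass is $4\ell$, and by~\eqref{eq:div}
  \[
    \sum_p\mu_0(p)\len(p)=\sum_{i<j}2e_{ij}|x_i-x_j|\le4\ell^2 .
  \]
  The mass of the paths containing $i$ is the perimeter of $K_i$. By
  the isoperimetric inequality this is at least
  $2\sqrt{\pi|K_i|}=2\sqrt\pi\,\ell y_i/\|y\|$.

  Multiplying $\mu_0$ by $\|y\|/(2\sqrt\pi\,\ell)$
  gives~\eqref{eq:paths}, except that the paths containing $i$ have
  some mass $y_i'\ge y_i$. To obtain equality, keep each index $i$ of a
  path independently with probability $y_i/y_i'$, and discard empty
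  lists. By the triangle inequality no path gets longer.
\end{proof}

\begin{theorem}[Sampling inequality]\label{thm:sample}
  For every $\delta>0$ there are constants $M$ and $C$, depending only
  on $\delta$ and $\env$, with the following property. Let
  $x_1,\ldots,x_N\in\env$ and $q_1,\ldots,q_N\in[0,1]$, and put
  $\psi_i=1-\sqrt{1-q_i}$. There is a random set
  $Q\subset\{1,\ldots,N\}$ such that
  \begin{enumerate}
  \item[(i)] $\Prob(i\in Q)=q_i$ for every $i$;
  \item[(ii)] the shortest tour through the selected points satisfies
    \[
      \E\TSP(Q)\le2\sqrt{\sigma|\env|}\;\|\psi\|+\delta\sqrt N+C;
    \]
  \item[(iii)] $\Var\sum_{i\in Q}w_i\le M\|w\|^2$ for every
    $w\in\R^N$.
  \end{enumerate}
\end{theorem}

For small probabilities, the leading term in (ii) is about
$(\sigma|\env|\sum_iq_i^2)^{1/2}$. Applying~\eqref{eq:few} to the
selected set would give only $C_0(\sum_iq_i)^{1/2}$.

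\begin{proof}
  Let $\delta'\in(0,1)$ and an integer $M$ be chosen later. There is
  $\ell_0>0$ such that, in any square grid of side $\ell\le\ell_0$, the
  squares meeting $\env$ have total area at most $(1+\delta')|\env|$.
  Take $\ell=\min\{\ell_0,\sqrt{\delta'M|\env|/N}\}$. Split the points
  of each square into groups of size $M$ and at most one smaller group.
  There are at most $N/M$ full groups, so the number $G$ of groups
  satisfies
  \begin{equation}\label{eq:groups}
    G\ell^2\le(1+2\delta')|\env|,\qquad\text{and hence}\qquad
    G\le\frac{3N}{\delta'M}+\frac{3|\env|}{\ell_0^2}.
  \end{equation}
  We sample independently in different groups. This gives (iii),
  because a group $B$ contributes variance at most
  $(\sum_{i\in B}|w_i|)^2\le M\sum_{i\in B}w_i^2$.

  Within a group $B$, run a Markov jump process in an auxiliary time
  $u\in[0,1)$. Its state is the set $U\subset B$ of points not yet
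  selected, and initially $U=B$. Put
  \[
    y_i(u)=\frac{2\psi_i}{1-u\psi_i},
  \]
  and let $\mu_{U,u}$ be given by Lemma~\ref{lem:paths} for the points
  of $U$ and these frequencies. (For a measurable choice, take the
  solution of~\eqref{eq:paths} of least Euclidean norm.) At rate
  $\mu_{U,u}(p)$ the path $p$ is drawn, and its points are selected and
  removed from $U$. The rates are bounded on compact subsets of
  $[0,1)$, and there are at most $M$ jumps.

  Whatever the state, an unselected point $i$ is selected at rate
  $y_i(u)$. It is therefore still unselected at time $u$ with
  probability $(1-u\psi_i)^2$. Letting $u\to1$ proves (i). It also
  follows that, for every $u$,
  \[
    \E\sum_{i\in U}y_i(u)^2=4\|\psi_B\|^2,
  \]
  where $\psi_B$ is the restriction of $\psi$ to $B$.
  By~\eqref{eq:paths} and Jensen's inequality, the paths drawn in $B$
  have expected total length at most $2\sqrt\sigma\,\ell\|\psi_B\|$, and
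  their expected number is at most $4\|\psi_B\|$. Now
  $\sum_B\|\psi_B\|\le\sqrt G\,\|\psi\|$. So, over all groups, the
  expected length is at most
  $2\sqrt{\sigma(1+2\delta')|\env|}\,\|\psi\|$, and the number $h$ of
  paths has $\E h\le4\sqrt{GN}$.

  It remains to join the paths. Take a shortest tour through their
  $2h$ endpoints, counted with multiplicity, and double every second
  edge of it. Together with the paths this forms a connected multigraph
  in which all degrees are even. An Euler circuit visits all of $Q$,
  and by~\eqref{eq:few} the added length is at most $2C_0\sqrt{2h}$.
  Since $\|\psi\|\le\sqrt N$, we obtain
  \[
    \E\TSP(Q)\le2\sqrt{\sigma|\env|}\,\big(\|\psi\|+\delta'\sqrt N\big)
    +6C_0(GN)^{1/4}.
  \]
  By~\eqref{eq:groups},
  $(GN)^{1/4}\le(3/(\delta'M))^{1/4}\sqrt N+O(N^{1/4})$. Choosing first
  $\delta'$ small and then $M$ large proves (ii).
\end{proof}

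\subsection{Stability Analysis of the CS Policy in Heavy Load}

A \emph{delay profile} is a nonincreasing integrable function
$S:[0,\infty)\to[0,1]$ with $S(0)=1$ such that $\sqrt S$ is absolutely
continuous. It specifies a target $S(t)$ for the probability of waiting
longer than $t\Theta$. Its \emph{price} is
\[
  I(S):=4\int_0^\infty\Big(\frac{d}{dt}\sqrt{S(t)}\Big)^2dt .
\]
The policy takes one profile for each class and is given as
Algorithm~\ref{alg:CS}. A demand is \emph{pending} until it is selected
for a tour.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwAssumes{Profiles $S_1,\ldots,S_m$, numbers $\eta,\delta>0$, and an
    integer $J\ge2$.}
  Set $\Delta=\eta\Theta$. Set $R_{\alpha,j}=S_\alpha(j\eta)$ for
  $0\le j<J$, and $R_{\alpha,J}=0$.\;
  \ForEach{\textup{epoch $k=1,2,\ldots$, at time $k\Delta$}}{
    Give each pending $\alpha$-demand that arrived in
    $((k-j)\Delta,(k-j+1)\Delta]$ the probability
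    $q_{\alpha,j}=1-R_{\alpha,j}/R_{\alpha,j-1}$.\;
    Draw a set $Q_k$ of pending demands as in
    Theorem~\ref{thm:sample}, with tolerance $\delta$.\;
    Assign a shortest tour of $Q_k$ to vehicle $k\bmod n$.\;
  }
  Each vehicle carries out its tours in order, each as early as
  possible.\;
  \caption{\bf Correlated Sampling (CS) Policy}
  \label{alg:CS}
\end{algorithm}

No demand is pending at its $j$th epoch if $R_{\alpha,j-1}=0$, so the
probabilities are well defined. The next theorem, proved in the
Appendix, says that all targets are met if their total price is small
enough.

\begin{theorem}[Delay distributions and queue lengths]\label{thm:profile}
  Let $\eps>0$, let $S_1,\ldots,S_m$ be delay profiles with
  \begin{equation}\label{eq:price}
    \sigma\sum_{\alpha=1}^m\lambda_\alpha I(S_\alpha)<1,
  \end{equation}
  and put $d_\alpha=\int_0^\infty S_\alpha(t)\,dt$. There are
  parameters $\eta,\delta,J$ and a constant $C$ such that, in heavy
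  load, the CS policy has the following properties for all $\varrho$
  close enough to one and all placement rules.
  \begin{enumerate}
  \item[(i)] The delay of each $\alpha$-demand is at most
    $(Y+\eps)\Theta+H$. Here $\Prob(Y>t)\le S_\alpha(t)$ for all
    $t\ge0$, conditionally on the history at its arrival, and the
    variables $H\ge0$ have long-run average at most $C\sqrt\Theta$ in
    the sense of~\eqref{eq:delay}. In particular the policy is stable,
    and $D_\alpha\le(d_\alpha+\eps)\Theta+C\sqrt\Theta$.
  \item[(ii)] For each $\alpha$,
    \[
      \limsup_{T\to\infty}\frac1T\int_0^T
      \Prob\big(N_\alpha(t)>\lambda_\alpha(d_\alpha+\eps)\Theta\big)\,dt
      \le\frac{C}{\sqrt\Theta}.
    \]
  \end{enumerate}
\end{theorem}

\subsection{Delay of the CS Policy in Heavy Load}

Exponential profiles now give the main result.

\begin{theorem}[CS policy performance]\label{thm:main}
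  In heavy load, for all $m$, $n$, rates and weights,
  \[
    \frac14\ \le\ \liminf_{\varrho\to1^-}\frac{\Drob}{\Gamma\Theta}
    \ \le\ \limsup_{\varrho\to1^-}\frac{\Drob}{\Gamma\Theta}
    \ \le\ \frac4\pi .
  \]
  For every $\eps>0$ the CS policy can be tuned so that, for $\varrho$
  close enough to one,
  $\sup_\place D(\mathrm{CS},\place)\le(4/\pi+\eps)\Gamma\Theta$. Since
  $16/\pi<5.1$, its guarantee can be brought within a factor $5.1$ of
  $\Drob$.
\end{theorem}

\begin{proof}
  The lower bound follows from Theorem~\ref{thm:lower}. The profile
  $e^{-t/d}$ has integral $d$ and price $1/d$. For $\sigma'>\sigma$,
  take $S_\alpha(t)=e^{-t/d_\alpha}$ with
  $d_\alpha=\sigma'\sqrt{\Gamma\lambda_\alpha/c_\alpha}$. Then
  $\sum_\alpha\lambda_\alpha/d_\alpha=1/\sigma'$, so~\eqref{eq:price}
  holds, and $\sum_\alpha c_\alpha d_\alpha=\sigma'\Gamma$. Apply
  Theorem~\ref{thm:profile}(i) with $\sigma'$ close to $\sigma$ and a
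  small tolerance.
\end{proof}

\begin{corollary}[Deadlines]
  Let $\tau_1,\ldots,\tau_m>0$ satisfy
  $\sum_\alpha\lambda_\alpha/\tau_\alpha<\pi/16$. In heavy load the CS
  policy can be tuned so that, under every placement rule, the expected
  long-run fraction of $\alpha$-demands with delay above
  $\tau_\alpha\Theta$ is $O(1-\varrho)$.
\end{corollary}

\begin{proof}
  The profile $(\max\{0,1-t/\tau\})^2$ has price $4/\tau$. Use it with
  $\tau=\tau_\alpha-2\eps$, where $\eps$ is small enough
  for~\eqref{eq:price}. In Theorem~\ref{thm:profile}(i), a late demand
  has $H>\eps\Theta$, and Markov's inequality applies.
\end{proof}

\begin{remark}[Relation to the SQ policy]\label{rem:SQ}
  The bound $(4/\pi)\Gamma\Theta$ is below~\eqref{eq:SQ} for all
  $m\ge3$. The lower bound for uniform locations
  in~\cite[Theorem~3.1]{PSBF} is at least
  $\frac12\btsp^2\Theta\sum_\alpha c_\alpha\lambda_\alpha
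  \ge\btsp^2\Gamma\Theta/(2m)$. Measured against it, the CS policy has
  ratio less than $5.1\,m$, in place of $2m^2$. The SQ policy also has
  free selection probabilities. By H\"older's inequality, optimizing
  them turns the upper bound of~\cite{PSBF} into
  \begin{equation}\label{eq:SQopt}
    \btsp^2\,\Theta\Big(\sum_\alpha(c_\alpha\lambda_\alpha)^{1/3}\Big)^3 .
  \end{equation}
  This equals~\eqref{eq:SQ} when the products $c_\alpha\lambda_\alpha$
  are equal. When one product dominates it is smaller than our bound,
  by a factor of at most $4/(\pi\btsp^2)\approx2.5$.
\end{remark}

\begin{remark}[Class-dependent densities]
  The CS policy is not told the densities. By the second bound of
  Theorem~\ref{thm:lower}, a policy that is told them, and is promised
  independent locations, can improve the heavy-load guarantee
  $(4/\pi)\Gamma\Theta$ by a factor of at most $9$ in the worst case
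  over densities.
\end{remark}

\section{Tightness and Discussion}
\label{sec:tight}

This section examines (i) the sharpness of the constant $4/\pi$, (ii)
rectilinear travel, and (iii) an environment in which the classes
cannot share their travel.

\subsection{Tightness of the Upper Bound for Backlogs}

Call $b\in(0,\infty)^m$ \emph{sustainable} if, in heavy load, there are
policies $P_\varrho$ that are stable under all placement rules and
satisfy
\[
  \lim_{\varrho\to1^-}\ \sup_\place\ \limsup_{T\to\infty}
  \frac1T\int_0^T\Prob\big(N_\alpha(t)>b_\alpha\Theta\big)\,dt=0
  \qquad\text{for every }\alpha .
\]
In words, room for $b_\alpha\Theta$ demands of class $\alpha$ suffices
almost all of the time. Put
$\Phi(b):=\sum_\alpha\lambda_\alpha^2/b_\alpha$.

\begin{theorem}[Sustainable backlogs]\label{thm:backlog}
  In heavy load the following hold.
  \begin{enumerate}
  \item[(i)] If $\Phi(b)<\pi/4\approx0.785$, then $b$ is sustainable.
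  \item[(ii)] If $\Phi(b)>\sqrt3/2\approx0.866$, then $b$ is not
    sustainable.
  \item[(iii)] For every $m$ there are rates
    $\lambda_1,\ldots,\lambda_m$ and a vector $b$ that is not
    sustainable although $\Phi(b)<\frac\pi4\,(1-10^{-m})^{-1}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For (i), apply Theorem~\ref{thm:profile}(ii) to exponential profiles
  with $d_\alpha=b_\alpha/\lambda_\alpha-\eps$ and $\eps$ small.

  The other parts rest on a packing argument. Fix
  $\theta_1,\ldots,\theta_m>0$. Suppose that for $\varrho$ close to one
  there is a family of nonoverlapping disks with centers in $\env$, in
  which each class $\alpha$ has more than $b_\alpha\Theta+n$ disks of
  its own, of diameter $\theta_\alpha V$. We claim that
  \begin{equation}\label{eq:packing}
    \text{if $b$ is sustainable, then }
    \sum_\alpha\lambda_\alpha\theta_\alpha\le1 .
  \end{equation}
  Assign each new $\alpha$-demand to a disk of its class that is not
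  assigned to an active demand, and put it at the center. If there is
  no such disk, call the demand \emph{bad} and put it anywhere. This
  happens only when $N_\alpha>b_\alpha\Theta$. So the long-run rate $f$
  of bad arrivals under $P_\varrho$ tends to zero as $\varrho\to1^-$.

  Give each demand the radius of the disks of its class, and let
  $\theta=\max_\alpha\theta_\alpha$. By~\eqref{eq:active}, a leg with no
  bad end joins the centers of distinct disks, so its length is at
  least the sum of the two radii. All but at most $2n$ of the served
  demands lie on two completed legs. A bad demand lies on at most two
  legs, and for each of them the sum of the radii is at most
  $\theta V$. Lemma~\ref{lem:budget} therefore gives
  $V\ge V\sum_\alpha\lambda_\alpha\theta_\alpha-2f\theta V$, which
  proves~\eqref{eq:packing}.

  For (ii), let $\theta_\alpha=(1+\eps)\lambda_\alpha/(b_\alpha\Phi(b))$,
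  so that $\sum_\alpha\lambda_\alpha\theta_\alpha=1+\eps$. For small
  $\eps$ the numbers $a_\alpha=\frac{\sqrt3}2b_\alpha\theta_\alpha^2$
  have sum $\frac{\sqrt3}2(1+\eps)^2/\Phi(b)<1$. Choose separated sets
  $\env_\alpha$ with $|\env_\alpha|>a_\alpha|\env|$, as in
  Section~\ref{sec:lower}. The triangular lattice of spacing
  $\theta_\alpha V$ has
  \[
    (1+o(1))\frac{2|\env_\alpha|}{\sqrt3\,\theta_\alpha^2V^2}
    >b_\alpha\Theta+n
  \]
  points in $\env_\alpha$ when $V$ is small. Using them as centers, we
  see from~\eqref{eq:packing} that $b$ is not sustainable.

  For (iii), recall that the hexagonal packing has density
  $\pi/\sqrt{12}>0.9$. Hence more than nine tenths of any bounded open
  set can be covered by small, equal, nonoverlapping disks contained in
  it. Do this $m$ times in the unit square, each time in the part still
  uncovered. If step $\alpha$ uses $k_\alpha$ disks of diameter
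  $\theta_\alpha$, then
  \[
    \Sigma:=\sum_\alpha k_\alpha\theta_\alpha^2>\frac4\pi(1-10^{-m}).
  \]
  Scale this pattern by $V$ and repeat it periodically. The set $\env$
  contains $(1+o(1))\Theta$ copies. Put $b_\alpha=(1-\eps)k_\alpha$ and
  $\lambda_\alpha=(1+\eps)k_\alpha\theta_\alpha/\Sigma$. Then
  $\sum_\alpha\lambda_\alpha\theta_\alpha>1$, so $b$ is not sustainable.
  Finally $\Phi(b)=(1+\eps)^2/((1-\eps)\Sigma)$, which is below the
  stated bound for small $\eps$.
\end{proof}

The value of $\sigma$ enters Theorems~\ref{thm:sample}
and~\ref{thm:profile} only through Lemma~\ref{lem:paths}. Part (iii)
therefore shows that none of these three statements remains true in
general with a constant $\sigma<4/\pi$.

\subsection{Rectilinear Travel}

The gap between parts (i) and (ii) of Theorem~\ref{thm:backlog} arises
because equal disks do not tile the plane. It closes when distance is
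measured in the $\ell_1$ norm, as on a dense street grid.

\begin{theorem}[Exact backlog region]\label{thm:l1}
  With $\ell_1$ distances, Theorems~\ref{thm:sample}
  and~\ref{thm:profile} hold with $\sigma=2$. In heavy load, for all
  $m$ and all rates, $b$ is sustainable if $\Phi(b)<1/2$ and is not
  sustainable if $\Phi(b)>1/2$.
\end{theorem}

\begin{proof}
  We first prove Lemma~\ref{lem:paths} with $\sigma=2$ for a square $K$
  whose diagonals are parallel to the axes. If $K$ has area $\ell^2$,
  its $\ell_1$ diameter is $\sqrt2\,\ell$. Call a path \emph{monotone}
  if each coordinate is monotone along it. The length of such a path is
  the distance between its ends, which is at most $\sqrt2\,\ell$.

  The weighted Erd\H os--Szekeres theorem states that a sequence of
  reals with nonnegative weights $w_i$ has a monotone subsequence of
  weight at least $\|w\|$. It appears in~\cite[Theorem~3.2]{TWY} and is
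  implicit in~\cite{Wagner}. Sort the points by their first coordinate
  and apply it to the second. For every $w\ge0$ we get a monotone path
  of weight at least $\|w\|\ge\sum_iw_iy_i/\|y\|$. By the minimax
  theorem, some probability distribution on monotone paths contains
  each $i$ with probability at least $y_i/\|y\|$. Multiplying it by
  $\|y\|$ and thinning as before gives~\eqref{eq:paths}.

  The proofs of Theorems~\ref{thm:sample}, \ref{thm:profile}
  and~\ref{thm:backlog}(i) now apply, with the grid turned by
  $45^\circ$. For the converse, \eqref{eq:packing} holds with $\ell_1$
  balls in place of disks. Balls of diameter $\theta V$ have area
  $\theta^2V^2/2$ and tile the plane. So the proof of
  Theorem~\ref{thm:backlog}(ii) applies with $1/2$ in place of
  $\sqrt3/2$.
\end{proof}

\subsection{An Environment Where Travel Cannot Be Shared}

The only geometric input to the upper bound of~\cite{PSBF} is the
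$\sqrt N$ growth of optimal tours. We show that this input alone cannot
remove the factor $m$. On $[0,1)^2$, define the travel distance
\[
  \operatorname{dist}(x,x')=\sum_{k\ge1}2^{-k}\,
  \mathbf 1\{x,x'\text{ lie in different dyadic squares of side }2^{-k}\}.
\]
This is the distance between the leaves of a tree-shaped road network.
A tour through $N$ points in depth-first order has length at most
$\sum_k2^{-k}\min\{N,4^k\}\le4\sqrt N$, just as in~\eqref{eq:few}.

\begin{proposition}[Tree metric]
  In this environment, let all locations be independent and uniform,
  and let $\lambda_{\alpha+1}\ge2\lambda_\alpha$ for $\alpha<m$. For
  every $\varrho<1$ and every policy,
  \[
    D\ge\frac{\Theta}{128}
    \Big(\sum_\alpha(c_\alpha\lambda_\alpha)^{1/3}\Big)^3
    -n\sum_\alpha\frac{c_\alpha}{\lambda_\alpha}.
  \]
  The leading term has the order of~\eqref{eq:SQopt}. It equals
  $m\Gamma\Theta/128$ when the products $c_\alpha\lambda_\alpha$ are
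  equal.
\end{proposition}

\begin{proof}
  Assume that the policy is stable. Let
  $\nu_\alpha=\lambda_\alpha D_\alpha+n$, and choose $k_\alpha\ge1$ with
  $2\nu_\alpha\le4^{k_\alpha}<8\nu_\alpha$. Consider pairs of
  $\alpha$-demands that are consecutive among the $\alpha$-demands
  served by one vehicle. Regard an $\alpha$-demand as active until its
  vehicle begins the next service of class $\alpha$. The pair count in
  the proof of Theorem~\ref{thm:lower} shows that such pairs lying in a
  common square of side $2^{-k_\alpha}$ occur at rate at most
  $\lambda_\alpha\nu_\alpha4^{-k_\alpha}\le\lambda_\alpha/2$. Hence legs
  that join different squares of this side occur at rate at least
  $\lambda_\alpha/2$.

  The total length of the legs is the sum over $k$ of $2^{-k}$ times the
  number of legs that join different squares of side $2^{-k}$. In any
  set of classes, the largest rate is at least half the sum of the
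  rates. Lemma~\ref{lem:budget} therefore gives
  \[
    V\ge\sum_{k\in\{k_1,\ldots,k_m\}}2^{-k}
    \max_{\alpha:\,k_\alpha=k}\frac{\lambda_\alpha}2
    \ge\frac14\sum_\alpha\lambda_\alpha2^{-k_\alpha}
    \ge\sum_\alpha\frac{\lambda_\alpha}{\sqrt{128\,\nu_\alpha}} .
  \]
  Apply Lemma~\ref{lem:holder} with $\kappa_\alpha=1/128$ and $C=n$.
\end{proof}

\section{Conclusions}

In heavy load, the weighted delay that a fleet can guarantee against
arbitrary demand locations in the plane is $\Gamma\Theta$, up to a
factor between $1/4$ and $4/\pi$. The improvement over separate tours
comes from correlating the selection of demands of all classes. For
backlogs, packings of disks of many sizes show that the resulting
constant is the best one valid for all numbers of classes and all
rates.

Three questions remain. We have not determined the exact constant for
the mean delay. Our packing argument does not give it, because a policy
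can have a small mean backlog and still exceed that mean much of the
time. We have also not tried to optimize the lower-order terms, which
matter at moderate loads. Finally, the constants $4/\pi$ and $2$ both
equal $4$ divided by the area of the unit ball, and we do not know
whether Theorem~\ref{thm:sample} holds with this constant for every
norm.

\section*{Appendix}

This appendix contains the queueing analysis of the CS policy. All
constants hidden in $O(\cdot)$ are independent of $\varrho$, of the
epoch and of the placement rule.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
  Put $\eta=\eps/(n+3)$ and $\Lambda=\sum_\alpha\lambda_\alpha$. Each
  $S_\alpha$ tends to zero, so by~\eqref{eq:price} there are
  $\gamma\in(0,1/3)$ and $J\ge2$ with
  \begin{equation}\label{eq:margin}
    \sigma\sum_\alpha\lambda_\alpha
    \Big(I(S_\alpha)+\frac4\eta S_\alpha((J-1)\eta)\Big)
    \le(1-3\gamma)^2 .
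  \end{equation}
  Note that $V\Delta=\eta\sqrt{|\env|\Theta}$. Put
  $\delta=\gamma\sqrt{\eta|\env|/(\Lambda J)}$, so that
  $\delta\sqrt{\Lambda J\Delta}=\gamma V\Delta$. None of
  $\eta,\delta,J$ depends on $\varrho$.

  Let $\F_k$ be the history up to and including the selection at epoch
  $k$. It includes the service times of all demands that have arrived,
  and it is trivial for $k\le0$. Every demand is selected within $J$
  epochs. So the demands pending at epoch $k$ are among those that
  arrive in $((k-J)\Delta,k\Delta]$. The number $A_k$ of these arrivals
  is independent of $\F_{k-J}$, and it is Poisson with mean at most
  $\Lambda J\Delta$.

  We estimate in turn the on-site work in a tour, its length, and the
  time for which it waits for its vehicle.

  \emph{Step 1: on-site work.} A \emph{cohort} consists of the
  $\alpha$-demands that arrive in one interval $(l\Delta,(l+1)\Delta]$.
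  Give its members weights $w_i$, either all equal to one or equal to
  their service times. Let $Z_j$ be the total weight of the members
  that are still pending after $j$ epochs. Then $Z_0$ is compound
  Poisson, is independent of $\F_l$, and has variance $O(\Theta)$. By
  Theorem~\ref{thm:sample}(i),
  \[
    Z_j=(1-q_{\alpha,j})Z_{j-1}+\xi_j,
  \]
  where $\xi_j$ has mean zero given everything that precedes the $j$th
  selection. Theorem~\ref{thm:sample}(iii), with weight zero outside
  the cohort, gives $\E\xi_j^2\le M\,\E\sum_iw_i^2=O(\Theta)$. Hence
  \begin{equation}\label{eq:cohort}
    \E[Z_j\mid\F_l]=R_{\alpha,j}\,\E Z_0,\qquad
    \Var Z_j=O(\Theta)\qquad(0\le j\le J).
  \end{equation}
  The total service time $W_k$ of $Q_k$ is a sum of at most $mJ$ terms
  $Z_{j-1}-Z_j$, one for each class and age. Since
  $\sum_{j=1}^J(R_{\alpha,j-1}-R_{\alpha,j})=1$, we get
  \begin{equation}\label{eq:work}
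    \E[W_k\mid\F_{k-J}]=\E W_k\le n\varrho\Delta,\qquad
    \Var W_k=O(\Theta).
  \end{equation}

  \emph{Step 2: tour length.} Consider the $\alpha$-demands that are
  pending at epoch $k$ and for which this is the $j$th epoch.
  By~\eqref{eq:cohort}, their expected number given $\F_{k-J}$ is at
  most $\lambda_\alpha\Delta R_{\alpha,j-1}$. Each of them has
  $\psi_i=1-\sqrt{R_{\alpha,j}/R_{\alpha,j-1}}$. Therefore
  \begin{align*}
    \E\big[\|\psi\|^2\mid\F_{k-J}\big]
    &\le\Delta\sum_\alpha\lambda_\alpha\sum_{j=1}^J
      \big(\sqrt{R_{\alpha,j-1}}-\sqrt{R_{\alpha,j}}\big)^2\\
    &\le\Delta\sum_\alpha\lambda_\alpha
      \Big(\frac\eta4I(S_\alpha)+S_\alpha((J-1)\eta)\Big).
  \end{align*}
  For $j<J$, the second line uses the Cauchy--Schwarz inequality for
  the derivative of $\sqrt{S_\alpha}$ on $[(j-1)\eta,j\eta]$. Since
  $|\env|\Delta\eta=(V\Delta)^2$, inequality~\eqref{eq:margin} gives
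  \[
    4\sigma|\env|\;\E\big[\|\psi\|^2\mid\F_{k-J}\big]
    \le(1-3\gamma)^2(V\Delta)^2 .
  \]
  By Theorem~\ref{thm:sample}(ii), Jensen's inequality and the choice of
  $\delta$,
  \begin{equation}\label{eq:length}
    \E[\TSP(Q_k)\mid\F_{k-J}]\le(1-2\gamma)V\Delta+C .
  \end{equation}
  Also $\E\TSP(Q_k)^2\le C_0^2\,\E A_k=O(\Theta)$ by~\eqref{eq:few}.

  \emph{Step 3: waiting for the vehicle.} Once its vehicle is free,
  tour $k$ takes time at most
  \[
    X_k:=W_k+\big(\TSP(Q_k)+\diam\env\big)/v .
  \]
  Put $\omega=\gamma V\Delta/v$, which is a constant multiple of
  $\sqrt\Theta$. For $\varrho$ close to one we have
  $C+\diam\env\le\gamma V\Delta$. Since $V/v=n(1-\varrho)$,
  \eqref{eq:work} and~\eqref{eq:length} give
  $\E[X_k\mid\F_{k-J}]\le n\Delta-\omega$. The variable
  $\zeta_k=X_k-\E[X_k\mid\F_{k-J}]$ is $\F_k$-measurable, and
  \[
    X_k\le n\Delta+\zeta_k-\omega,\qquad
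    \E[\zeta_k\mid\F_{k-J}]=0,\qquad \E\zeta_k^2=O(\Theta).
  \]
  Define $L_k=0$ for all integers $k\le n$, and
  $L_{k+n}=\max\{0,L_k+\zeta_k-\omega\}$ for $k\ge1$. By induction,
  tour $k$ starts by time $k\Delta+L_k$ and ends by time
  $(k+n)\Delta+L_{k+n}$.

  We bound $L_k$ by the squaring argument of Kingman~\cite{Kingman},
  allowing for dependence over $J$ epochs. The variable $L_{k-nJ}$ is
  $\F_{k-J}$-measurable. Each increment $L_{k+n}-L_k$ has second moment
  $O(\Theta)$, and hence so do $L_k-L_{k-nJ}$ and $L_{k+n}-L_{k-nJ}$.
  It follows that
  \[
    \E[L_k\zeta_k]=\E[(L_k-L_{k-nJ})\zeta_k]=O(\Theta).
  \]
  Expanding $L_{k+n}^2\le(L_k+\zeta_k-\omega)^2$, we obtain
  $\E L_{k+n}^2\le\E L_k^2-2\omega\,\E L_k+O(\Theta)$. Summing over $k$
  gives, uniformly in $r\ge1$,
  \begin{equation}\label{eq:lag}
    \frac1r\sum_{k=1}^r\E L_k=O(\Theta/\omega)=O(\sqrt\Theta).
  \end{equation}

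  \emph{Step 4: delays.} Suppose that an $\alpha$-demand is selected at
  epoch $k$, and that this is its $j$th epoch. Put $Y=(j-1)\eta$ and
  $H=L_{k+n}$. Its delay is at most
  $(j+n)\Delta+H\le(Y+\eps)\Theta+H$. Given the history at its arrival,
  it is still pending after $i$ epochs with probability at most
  $S_\alpha(i\eta)$. Taking $i=\lfloor t/\eta\rfloor+1$ gives
  $\Prob(Y>t)\le S_\alpha(t)$.

  The values of $H$ in tour $k$ sum to at most $A_kL_{k+n}$. Since
  $A_k$ is independent of $L_{k-nJ}$ and $\E A_k^2=O(\Theta^2)$, the
  Cauchy--Schwarz inequality gives
  \[
    \E[A_kL_{k+n}]\le\Lambda J\Delta\;\E L_{k-nJ}+O(\Theta^{3/2}).
  \]
  The demands that arrive by time $T$ belong to the first $T/\Delta+J$
  tours. By~\eqref{eq:lag}, their values of $H$ have expected sum
  $O((T/\Delta+J)\,\Theta^{3/2})$. Dividing by $\lambda_\alpha T$ and
  letting $T\to\infty$ proves (i).

  \emph{Step 5: queue lengths.} Let $k>2n$ and
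  $t\in[k\Delta,(k+1)\Delta)$. If $L_{k-n},\ldots,L_{k-1}$ are all at
  most $\Delta$, then every tour with index at most $k-n-1$ has ended by
  time $k\Delta$. By~\eqref{eq:lag} and Markov's inequality, the
  probability that this condition fails has long-run average
  $O(\Theta^{-1/2})$.

  When it holds, each $\alpha$-demand outstanding at time $t$ either
  was pending just after epoch $k-n-1$, or arrived during the next
  $n+2$ intervals. By~\eqref{eq:cohort}, the number of demands of these
  two kinds has variance $O(\Theta)$ and mean at most
  \[
    \lambda_\alpha\Delta\Big(\sum_{j=1}^JR_{\alpha,j}+n+2\Big)
    \le\lambda_\alpha(d_\alpha+\eps-\eta)\Theta .
  \]
  By Chebyshev's inequality it exceeds
  $\lambda_\alpha(d_\alpha+\eps)\Theta$ with probability $O(1/\Theta)$.
  This proves (ii).
\end{proof}

\end{document}
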